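# The Best Possible Accuracy of Fixed Monotone Decomposition Approaches in a Basic MOEA/D on Linear Many-objective Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposition approach for MOEA/D must make each subproblem easy to optimize and keep it aimed at its own part of the Pareto front. This paper determines how well both can be done at once when the $m$ objectives are linear functions of $n$ bits with coefficients in $[-1,1]$. The error of a solution is its additive gap to the optimal Tchebycheff value of its subproblem. We analyze a basic MOEA/D with neighbor size one, a fixed reference point and one-bit mutation.

For even $m$, weighted sum, Tchebycheff and penalty-based boundary intersection with any penalty all have worst-case error $\Omega(n)$, however long they run. The smooth Tchebycheff approach reaches error $\sqrt{2n\ln m}+1$ on any subproblem in $O(n\log n)$ expected generations. Our main result is that this error is optimal up to a constant factor when $\ln m\le n^{1/5}$. For every monotone quasiconvex scalarizing function, there is a problem on which the equal-weights subproblem keeps error $\Omega(\sqrt{n\ln m})$ forever with probability at least $1-m^{-6}$.

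With standard bit mutation, this bound persists for superpolynomially many generations, up to a factor polylogarithmic in $n$. With one-bit mutation, it also holds for all strongly monotone functions without any convexity, with probability $\Omega(1/\sqrt{\ln m})$.

## 1 Introduction

A many-objective optimization problem (MaOP) asks for good compromises among a large number of conflicting objectives. The MOEA/D framework [Zhang and Li, 2007] assigns one compromise to each of several scalar subproblems and evolves a solution for each. The decomposition approach determines the scalarizing function by which a subproblem compares solutions. The standard choices are weighted sum (WS), Tchebycheff (TCH) and penalty-based boundary intersection (PBI). Many others have been designed or tested in search of a better balance between convergence and diversity, e.g., [Derbel *et al.*, 2014; Jiang *et al.*, 2018].

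Runtime analysis of MOEA/D began with Li *et al.* [2016]. Huang *et al.* [2021] compared the three standard approaches on the benchmarks $m$LOTZ and $m$COCZ, taking one subproblem at a time. They proved polynomial runtimes for WS, but observed that different WS subproblems tend to share an optimum. Their upper bounds for TCH are exponential in the number $m$ of objectives, and they argued that the penalty of PBI buys diversity at the cost of speed.

Later analyses treat extreme points of matroid problems [Do *et al.*, 2023], coverage and approximation of bi-objective benchmarks [Doerr *et al.*, 2024; Zhang *et al.*, 2026; Tu *et al.*, 2026], solution exchange [Doerr *et al.*, 2026a] and dynamic decomposition [Doerr *et al.*, 2026b]. Each concerns particular scalarizing functions. Helfrich *et al.* [2023] study general scalarizing functions, but assume that the subproblems are solved exactly. It has thus remained open whether a better function could remove the conflict observed by Huang *et al.*

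This paper answers that question for linear MaOPs with coefficients in $[-1,1]$, a class that contains $m$COCZ. We use the basic algorithm of Huang *et al.*, with neighbor size one and one-bit mutation, and we fix the reference point in advance. We measure the additive gap to the optimal Tchebycheff value of a subproblem. This error is large both when the search stalls and when it converges to the wrong part of the front. The results are as follows.

- For even $m$, WS, TCH and PBI have worst-case error $\Omega(n)$, whatever the penalty parameter (Theorem 1). No solution at all has error above $n$.
- The smooth Tchebycheff approach (STCH) reaches error $\sqrt{2n\ln m}+1$ in $O(n\log n)$ expected generations, for every $m$ and every neighbor size (Theorem 2).
- For $\ln m\le n^{1/5}$, **every** monotone quasiconvex scalarizing function has worst-case error $\Omega(\sqrt{n\ln m})$, from a random start and with unlimited time (Theorem 3). Standard bit mutation gains at most a polylogarithmic factor in polynomial time (Corollary 1). For strongly monotone functions, convexity can be dropped at the cost of a smaller failure probability (Theorem 4).

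In this setting the conflict is therefore unavoidable, and it costs an error of exactly the order $\sqrt{n\ln m}$. To our knowledge, these are the first runtime lower bounds for MOEA/D that cover a general class of scalarizing functions.

Several ingredients come from elsewhere. STCH was proposed for gradient methods by Lin *et al.* [2024] and uses the smoothing of Nesterov [2005]. Theorem 2 combines the exponential-potential calculation known from balancing games and online learning [Spencer, 1977; Cesa-Bianchi and Lugosi, 2006] with multiplicative drift [Doerr *et al.*, 2012]. Searching with one function in order to optimize another is non-oblivious local search [Khanna *et al.*, 1998].

The closest lower bound is due to Gupta *et al.* [2022, Section 4.1]. They show that the vectors $(\pm1,1/\sqrt n)$ give a local optimum of discrepancy $\sqrt n$ for the Euclidean potential. Our hard problems are tilted versions of that example. What is new is the treatment of an arbitrary function, random initialization, multi-bit flips and the factor $\sqrt{\ln m}$.

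## 2 Preliminaries

### 2.1 Analyzed Problems

All objectives are maximized, and $m\ge2$. We write $\mathbf 1$ for the all-ones vector and compare vectors componentwise.

**Definition 1** (Linear MaOP)**.** *A linear MaOP is a function $F=(f_1,\dots,f_m):\{0,1\}^n\to[0,n]^m$ with*
$$f_i(x)=c_i+\sum_{j=1}^n a_{ij}\,x[j],\qquad |a_{ij}|\le1 .$$

Any $m$ linear objectives take this form after scaling and shifting.

### 2.2 Decomposition Approaches

A subproblem has a fixed reference point $z$ with $z\ge F(x)$ for all $x$, and a positive weight vector $\lambda$, scaled so that $\max_i\lambda_i=1$. The *loss vector* $y(x)$ and the *error* of $x$ are defined by
$$y_i(x)=\lambda_i\big(z_i-f_i(x)\big),\qquad \mathrm{err}(x)=\max_i y_i(x)-\mathrm{OPT},$$
where $\mathrm{OPT}=\min_{x'}\max_i y_i(x')$.

Every Pareto-optimal $x^*$ with $f_i(x^*)<z_i$ for all $i$ has error zero for the weights $\lambda_i\propto1/(z_i-f_i(x^*))$. For these weights, $\mathrm{err}(x)\le\varepsilon$ means that $f_i(x)\ge f_i(x^*)-\varepsilon/\lambda_i$ for all $i$.

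Our lower bounds use only the *central subproblem*, with $\lambda=\mathbf 1$ and $z=n\mathbf 1$. Its losses lie in $[0,n]^m$, and its aim is to maximize the worst objective.

A subproblem minimizes $g(y(x))$ for a scalarizing function $g$. On the central subproblem, the standard approaches are equivalent to
$$g^{ws}(y)=\sum_i y_i,\qquad g^{tch}(y)=\max_i y_i,\qquad g^{pbi}(y)=d_1+\theta d_2 .$$
Here $\theta\ge0$, $d_1=\sum_i y_i/\sqrt m$, and $d_2$ is the Euclidean distance from $y$ to the line spanned by $\mathbf 1$. For any subproblem, we use STCH in the form
$$g^{stch}(y)=\frac1\eta\ln\sum_{i=1}^m e^{\eta y_i},\qquad \eta=\sqrt{\frac{2\ln m}{n}} .\tag{1}$$

**Definition 2.** *A function $g$ is* monotone *if $y\le y'$ implies $g(y)\le g(y')$, with strict inequality whenever $y_i<y_i'$ for all $i$. It is* strongly monotone *if the inequality is strict whenever $y\le y'$ and $y\ne y'$. It is* quasiconvex *if all sets $\{y:g(y)\le\ell\}$ are convex.*

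WS, TCH, augmented TCH, STCH and all $L_p$ norms are monotone and quasiconvex. PBI need not be monotone, and is covered by Theorem 1. We do not assume continuity. The function $g$ may depend arbitrarily on $n$ and $m$, but it is chosen before the problem and does not change during the run.

### 2.3 Analyzed Algorithm

Algorithm 1 is the basic MOEA/D of Huang *et al.* [2021].

> **Algorithm 1** A basic MOEA/D
>
> 1. Give each of the $N$ subproblems a uniformly random solution. Its neighbors are the $T$ subproblems with the nearest weight vectors, including itself.
> 2. In each generation, do the following for each subproblem in turn.
>    - Mutate its solution to obtain an offspring.
>    - Let each neighbor adopt the offspring unless this increases that neighbor's value of $g$.
>    - Use the offspring to update an archive of non-dominated solutions.

One-bit mutation flips one uniformly random bit. Standard bit mutation (SBM) flips each bit independently with probability $1/n$. Runtime is counted in generations, so each subproblem evaluates one offspring per unit of time.

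**Definition 3.** *A solution is* $k$-reachable *if it can be obtained from the initial solution $x_0$ by a sequence of moves, each of which flips at most $k$ bits and does not increase $g(y(x))$.*

Let $T=1$. As long as no mutation flips more than $k$ bits, the solution of a subproblem is $k$-reachable, and the error of an offspring differs from that of its parent by at most $k$. SBM flips more than $k$ bits with probability at most $\binom n{k+1}n^{-(k+1)}\le1/(k+1)!$.

## 3 Runtime Analysis

We use two results of Hoeffding [1963].

- A sum of independent variables with ranges of lengths $b_j$ deviates from its mean by at least $a$ in a given direction with probability at most $\exp(-2a^2/\sum_j b_j^2)$.
- A random variable $Y\in[-1,1]$ satisfies $\ln E[e^{\eta Y}]\le\eta E[Y]+\eta^2/2$.

In all lower bounds, $n$ exceeds a sufficiently large absolute constant, $k$ is an integer with $1\le k\le n^{1/100}$, and the subproblem is the central one. We specify problems by their losses.

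### 3.1 Analysis on WS, TCH and PBI

Let $m$ be even. We give half of the objectives the loss $p$ and the other half the loss $q$. Up to a positive factor, all three approaches then minimize
$$\frac{p+q}2+\theta\,\frac{|p-q|}2,\tag{2}$$
where WS has $\theta=0$ and TCH has $\theta=1$.

**Lemma 1.** *If $\theta<1/3$, there is a linear MaOP on which, with probability $1-e^{-\Omega(n)}$, every $k$-reachable solution has error at least $n/24-1$.*

*Proof.* Let $|x|$ be the number of 1-bits, and set $p=(n+|x|)/2$ and $q=n-|x|$. An additional 1-bit changes Eq. (2) by at most $-1/4+3\theta/4<0$, so $|x|$ never decreases. With probability $1-e^{-\Omega(n)}$ we have $|x_0|\ge5n/12$, and then $p\ge17n/24$ forever. Taking $|x|=\lceil n/3\rceil$ shows that $\mathrm{OPT}\le2n/3+1$. □

**Lemma 2.** *If $\theta\ge1/3$, there is a linear MaOP on which, with probability $1-e^{-\Omega(n/k^5)}$, every $k$-reachable solution has error $\Omega(n/k^3)$.*

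*Proof.* Let $\nu=\lfloor n/(2k+1)\rfloor$ and $\delta=1/(16k^2)$. Let $\alpha$ and $\beta$ count the 1-bits among the first $\nu$ positions and the next $2k\nu$ positions. Set
$$p=(\tfrac12-\delta)\alpha+(\tfrac12+\delta)\big(\nu-\tfrac\beta{2k}\big),\qquad q=(\tfrac12+\delta)(\nu-\alpha)+(\tfrac12-\delta)\tfrac\beta{2k}.$$
With $v=2k\alpha-\beta$ and $u=\alpha+\beta/(2k)$, we have
$$p-q=\frac v{2k},\qquad \frac{p+q}2=(\tfrac12+\delta)\nu-\delta u .$$
The all-ones solution has $v=0$ and $u=2\nu$, so $\mathrm{err}(x)\ge\delta(2\nu-u)$.

A move changes $u$ by at most $k$. Since $k\delta<\theta/(4k)$, an accepted move cannot increase the integer $|v|$. Two different pairs $(\alpha,\beta)$ with the same $v$ have $\ell_1$-distance at least $2k+1$, which two moves cannot cover. Hence, while $|v|$ is constant, the search alternates between at most two pairs. It visits at most $2|v_0|+2$ pairs in total, where the subscript $0$ marks initial values. Thus $u\le u_0+k(2|v_0|+1)$ throughout.

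By Hoeffding's inequality, $u_0\le5\nu/4$ and $|v_0|\le\nu/(10k)$ with probability $1-e^{-\Omega(\nu/k^4)}$. In that case $u\le3\nu/2$ throughout, and the error is at least $\delta\nu/2=\Omega(n/k^3)$. □

Lemmas 1 and 2 together cover every value of $\theta$.

**Theorem 1.** *Let $m$ be even and $k\le n^{1/100}$. For WS, TCH, and PBI with any $\theta\ge0$, there is a linear MaOP on which, with probability $1-e^{-\Omega(n/k^5)}$, every $k$-reachable solution of the central subproblem has error $\Omega(n/k^3)$.*

### 3.2 Analysis on STCH

Fix any subproblem and let $g=g^{stch}$. Define
$$X(x)=g(y(x))-\mathrm{OPT}-\sqrt{2n\ln m},$$
and let $x^{(j)}$ be $x$ with bit $j$ flipped.

**Lemma 3.** *For every linear MaOP and every $x$,*
$$\sum_{j=1}^n\max\{0,\,X(x)-X(x^{(j)})\}\ge X(x).$$

*Proof.* Let $y=y(x)$ and $w_i=e^{\eta y_i}/\sum_l e^{\eta y_l}$. For any vector $d$,
$$g(y+d)-g(y)=\frac1\eta\ln\sum_i w_ie^{\eta d_i}.$$
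This is at least $w\cdot d$ by Jensen's inequality. If $d\in[-1,1]^m$, it is at most $w\cdot d+\eta/2$ by Hoeffding's second bound.

Let $x^*$ have error zero, and let $I$ be the set of positions where it differs from $x$. The vectors $d^j=y(x^{(j)})-y$ for $j\in I$ lie in $[-1,1]^m$ and sum to $y(x^*)-y$. Therefore
$$\sum_{j\in I}\big(g(y)-g(y+d^j)\big)\ge-w\cdot(y(x^*)-y)-\frac{n\eta}2\ge g(y)-g(y(x^*))-\frac{n\eta}2 .$$
Finally, $g(y(x^*))\le\mathrm{OPT}+(\ln m)/\eta$ and $(\ln m)/\eta+n\eta/2=\sqrt{2n\ln m}$. □

**Theorem 2.** *Run Algorithm 1 with STCH on any linear MaOP, with any neighbor size, any initial solutions, and one-bit mutation or SBM. Each subproblem reaches, and then keeps, error at most $\sqrt{2n\ln m}+1$ within $O(n\log n)$ expected generations. All $N$ subproblems do so within $O(n\log(nN))$ expected generations. The hidden constants do not depend on $m$.*

*Proof.* Since $g(y)\ge\max_i y_i$, it suffices to reach $X\le1$. The value $X$ never increases, and initially $X\le\mathrm{err}(x_0)\le n$. Let $\hat X_t$ equal $X$ after $t$ generations if $X>1$, and zero otherwise.

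Each $x^{(j)}$ is created with probability at least $1/(en)$, and a single flip changes $X$ by at most $1$. Offspring adopted from neighbors cannot increase $\hat X_t$. So Lemma 3 gives
$$E[\hat X_{t+1}]\le\Big(1-\frac1{en}\Big)E[\hat X_t].$$
Hence $\Pr(\hat X_t>0)\le ne^{-t/(en)}$. Summing these tail bounds, capped at $1$, proves the first claim. A union bound over the subproblems gives the second. □

### 3.3 Analysis on General Scalarizing Functions

The lower bound is proved in four steps.

1. To stay aimed at its target, $g$ must roughly agree with the maximum (Lemma 4).
2. A contour of $g$ then has a corner of width $O(\sqrt{n/\ln m})$ in some plane (Lemma 5).
3. Consider problems in that plane on which progress requires zigzagging along a line of some slope. The corner is too small to permit long zigzags for all slopes (Lemma 6).
4. Quasiconvexity forces the search through the corner (Lemma 7).

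Assume $\ln m\le n^{1/5}$. We set the following parameters and make no attempt to optimize constants:
$$R=2\sqrt{n\ln m},\qquad \Gamma=\frac{R}{10^9k^9},\qquad \varepsilon=\frac{\Gamma^2}{300R},\qquad K=k^2,$$
$$L=\lfloor\log_2m\rfloor,\qquad W=\frac\Gamma L,\qquad \nu=4\Big\lfloor\frac n{4k+4}\Big\rfloor,\qquad \delta=\frac{8R}\nu .$$
For large $n$ we have $\nu\ge n/(3k)$, and so $\delta\le24kR/n$. Consequently $R=O(n^{0.6})$, $W=\Omega(n^{0.31})$ and $k^2\delta R=O(n^{0.23})$. Also, $L\ge(\ln m)/2$ gives $k^8\delta W\le192\cdot10^{-9}$. Thus, for large $n$,
$$R\le\frac n{200},\qquad k\delta\le\frac1{12},\qquad k\le W,\qquad 21k^2\delta R<W,\qquad k^8\delta W<10^{-6}.\tag{3}$$

We subtract $n/2$ from all losses. Then $g$ is defined on $[-n/2,n/2]^m$, and errors are unchanged. Consider the following condition on $g$.

> **(S)** If $t\in[-2R,4R]$, $\min_i y_i\ge-17R$ and $\max_i y_i\ge t+\Gamma$, then $g(y)>g(t\mathbf 1)$.

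**Lemma 4.** *If a monotone $g$ violates (S), there is a linear MaOP on which, with probability at least $1-e^{-n/18}$, every $k$-reachable solution has error greater than $\varepsilon$.*

*Proof.* Let $t$ and $y'$ violate (S), with $y'_i\ge t+\Gamma$. Let $\rho(x)$ be the fraction of 0-bits in $x$, and define
$$y_i(x)=t+\frac\Gamma2+\frac\Gamma2\rho(x),\qquad y_l(x)=t+\frac\Gamma2-66R\rho(x)\quad(l\ne i).$$
By (3), this is a linear MaOP. Its error is $\mathrm{err}(x)=\Gamma\rho(x)/2$.

With probability at least $1-e^{-n/18}$ we have $\rho(x_0)\ge1/3$. Then $y(x_0)\le y'$, so $g(y(x_0))\le g(y')\le g(t\mathbf 1)$. On the other hand, $\mathrm{err}(x)\le\varepsilon$ implies $66R\rho(x)<\Gamma/2$. All losses of such an $x$ exceed $t$, so $g(y(x))>g(t\mathbf 1)$ and $x$ is not reachable. □

In Lemmas 5–7, we assume that $g$ is monotone and satisfies (S). We also assume that either $g$ is quasiconvex, or $g$ is strongly monotone and $k=1$. Let $\ell^+=g(0\cdot\mathbf 1)$.

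**Lemma 5.** *There are disjoint nonempty sets $A,B$ of objectives and a number $h\in[0,\Gamma]$ with the following properties. Let $G(p,q)$ be the value of $g$ at the vector equal to $p$ on $A$, to $q$ on $B$, and to $-17R$ elsewhere.*

*(i) If $\max\{p,q\}<h$, then $G(p,q)\le\ell^+$.*

*(ii) If $p,q\ge-17R$ and $G(p,q)\le\ell^+$, then $\max\{p,q\}\le h+W$.*

*(iii) If $G(p,q)\ge g(-2R\mathbf 1)$ and $t>0$, then $G(p+t,q+t)>G(p,q)$.*

*Proof.* For a nonempty set $S$ of objectives, let $h(S)$ be the supremum of all $t$ such that $g\le\ell^+$ at the vector equal to $t$ on $S$ and to $-17R$ elsewhere. Monotonicity gives $h(S)\ge0$, and (S) gives $h(S)\le\Gamma$.

Start with a set of $2^L$ objectives. Split it into two equal halves, keep the half with the larger value of $h(\cdot)$, and repeat. Over $L$ rounds the value rises by at most $\Gamma$. So some round splits a set $A\cup B$ with
$$h(A),\,h(B)\le h(A\cup B)+W .$$
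Put $h=h(A\cup B)$. Then (i) and (ii) follow from monotonicity.

Claim (iii) is immediate for strongly monotone $g$. For quasiconvex $g$, let $y$ and $y'$ be the vectors belonging to $(p,q)$ and $(p+t,q+t)$, and suppose $g(y')\le g(y)$. For small $\mu>0$, the vector $y''=(1-\mu)y'+\mu(-2R\mathbf 1)$ exceeds $y$ in every coordinate. Yet quasiconvexity gives $g(y'')\le g(y)$, contradicting monotonicity. □

**The hard problems.** We call $G(p,q)$ the *level* of the point $(p,q)$ and $v=k(p-q)$ its *column*. The point is a *lattice point* if $p\in\delta\mathbb Z$ and $v\in\mathbb Z$. A *slope* is a multiple $s$ of $k\delta$ in $[1/3,2/3]$. By (3), there are at least $1/(4k\delta)$ slopes. For a slope $s$, the *height* of a point is
$$U=(1-s)p+sq=p-sv/k .$$
The heights of lattice points are multiples of $\delta$. Since $s$ and $1-s$ are both at least $1/3$,
$$\max\{p,q\}\le b\quad\Longrightarrow\quad\min\{p,q\}\ge b-3(b-U).\tag{4}$$

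Let $\alpha$ and $\beta$ count the 1-bits among the first $\nu$ positions and the next $k\nu$ positions. The problem $F_s$ maps $x$ to the lattice point with
$$v=k\alpha-\beta,\qquad U=6R-\delta\alpha .\tag{5}$$
Note that $6R=3\nu\delta/4$ is a multiple of $\delta$. The losses are $p=U+sv/k$ on $A$, $q=U-(1-s)v/k$ on $B$, and $-17R$ elsewhere.

By (3), all coefficients lie in $[-1,1]$ and $|p|,|q|\le6R+n/3\le n/2$. So $F_s$ is a linear MaOP. We have $\max\{p,q\}\ge U\ge-2R$, with equality at the all-ones solution. Hence $\mathrm{OPT}=-2R$.

A *descent* is a sequence of distinct lattice points with non-increasing levels in which every step satisfies
$$1\le|\Delta v|\le K,\qquad|\Delta U|\le k\delta .$$
A move of at most $k$ bits that preserves $v$ also preserves $(\alpha,\beta)$, because any other cancellation in Eq. (5) needs $k+1$ flips. So, after cycles are deleted, the moves leading to any $k$-reachable solution form a descent.

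The *trap* is the set of lattice points with $p,q\ge h-20W$ and level at most $\ell^+$. It does not depend on $s$.

**Lemma 6.** *There is a slope for which every descent inside the trap has fewer than $W/(k\delta)$ steps.*

*Proof.* Let $V=\lfloor21kW\rfloor$ and $J=[\ell^-,\ell^+]$, where $\ell^-=G(h-20W,h-20W)$. By Lemma 5(ii) and monotonicity, points of the trap have $|v|\le V$ and level in $J$. In this proof we consider only the integer columns in $[-V,V]$.

*Tops of columns.* For $\ell\in J$, the *top* of column $v$ is its highest lattice point of level at most $\ell$. By monotonicity and Lemma 5(ii), the top exists and satisfies
$$h-20W-\delta\le\max\{p,q\}\le h+W .$$
The top does not depend on $s$. We denote its height, which does, by $U_v(\ell)$.

Let $Q$ be the set of lattice points in these columns with level in $J$. By (S), $\ell^->g(-2R\mathbf 1)$. So Lemma 5(iii) shows that each point of $Q$ is the top of its column at its own level. In particular, points of $Q$ in one column have distinct levels, and
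$$|Q|\le(2V+1)(21W/\delta+2)\le1000\,kW^2/\delta .$$

*Choice of the slope.* Call a point of $Q$ with column $v$ and level $\ell$ *critical* if
$$|U_{v'}(\ell)-U_v(\ell)|\le(k+1)\delta\quad\text{for some $v'$ with }0<|v'-v|\le2K .$$
Passing to the next slope changes $U_{v'}(\ell)-U_v(\ell)$ by $\delta(v-v')$. Thus each of the at most $4K$ columns $v'$ makes the point critical for at most $2k+3\le5k$ slopes. By averaging, there is a slope whose number $C$ of critical points satisfies
$$C\le20k^3\cdot|Q|\cdot4k\delta\le80000\,k^5W^2 .\tag{6}$$
Fix this slope.

As $\ell$ decreases through $J$, the value $U_v(\ell)$ drops by $\delta$ whenever $\ell$ falls below the level of a point of $Q$ in column $v$. Otherwise it is constant. Suppose that the sign of $U_{v'}-U_v$, counting zero as a sign, changes at such a moment, where $|v'-v|\le2K$. Then the difference was at most $\delta$ in absolute value, and one of the two columns lost its top. That top is critical. So *the order of two nearby columns changes only when one of them loses a critical point.*

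*Good and bad steps.* Consider a descent with $M$ steps in the trap. Suppose step $t$ goes from column $v$ and level $\ell$ to column $v'$ and level $\ell'$. Let $c_t$ be the number of critical points with level in $(\ell',\ell]$. The step is *good* if $c_t=0$ and its starting point is not critical, and *bad* otherwise. We have $\sum_t c_t\le C$, and there are at most $2C$ bad steps.

Every step satisfies $U_{v'}(\ell)\ge U_v(\ell)-k\delta$, because it starts at the top of column $v$ and ends at a point of level at most $\ell$. A good step starts at a non-critical point, so it satisfies
$$U_{v'}(\ell)\ge U_v(\ell)+3\delta .\tag{7}$$

We will define a potential $\Psi(v,\ell)\in[0,2V+2K]$ that falls by at least $1$ in a good step and rises by at most $4K+2c_t$ in a bad step. This gives
$$M\le2V+2K+(8K+4)C\le10^6k^7W^2<\frac W{k\delta},$$
by (6) and (3), and so proves the lemma.

*The potential for $k=1$.* Let $\Psi(v,\ell)$ count the indices $i\in[-V,V-1]$ such that either $i\ge v$ and $U_{i+1}(\ell)>U_i(\ell)$, or $i<v$ and $U_{i+1}(\ell)<U_i(\ell)$. A good step changes no order, so by (7) it lowers $\Psi$ by one. A bad step changes the side of one index and the order of at most $2c_t$ adjacent pairs. This case does not use quasiconvexity.

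*The potential for $k\ge2$.* Here $g$ is quasiconvex. Define
$$r(\ell)=-V+\#\{i\in[-V,V-1]:U_{i+1}(\ell)>U_i(\ell)\},$$
$$\Psi(v,\ell)=\begin{cases}|v-r(\ell)|+K&\text{if }|v-r(\ell)|>K,\\ \#\{i:|i-r(\ell)|\le K,\ U_i(\ell)>U_v(\ell)\}&\text{otherwise.}\end{cases}$$
The potential exceeds $2K$ in the first case and is at most $2K$ in the second. In both cases,
$$|v-r|-K\le\Psi\le|v-r|+2K .$$
A bad step changes $v$ by at most $K$ and $r$ by at most $2c_t$. It therefore raises $\Psi$ by at most $4K+2c_t$.

In a good step, $r$ and the order of the columns within distance $K$ of $r$ do not change. So we may evaluate everything at level $\ell$. We claim that the step moves in the direction of $r$.

Let $\tilde U_i$ be the supremum of the heights of all real points in column $i$ with level at most $\ell$. Then $\tilde U_i-\delta\le U_i\le\tilde U_i$, and $\tilde U_i$ is concave in $i$ by quasiconvexity. Suppose $v'>v$. By (7), $\tilde U_{v'}>\tilde U_v$. Concavity gives $\tilde U_{v+1}>\tilde U_v$, and hence $U_{v+1}>U_v-\delta$. The starting point is not critical, so in fact $U_{v+1}\ge U_v+3\delta$, and thus $\tilde U_{v+1}-\tilde U_v\ge2\delta$. By concavity, $\tilde U_{i+1}-\tilde U_i\ge2\delta$ for all $i\le v$. Hence $U_{i+1}>U_i$ for all $i\le v$, and $r>v$. Symmetrically, $v'<v$ implies $U_{i+1}<U_i$ for all $i\ge v-1$, and so $r<v$.

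If $|v-r|>K$, the step therefore reduces the distance to $r$, and $\Psi$ falls. If $|v-r|\le K$, then also $|v'-r|\le K$, and $\Psi$ falls by (7). □

**Lemma 7.** *Let $g$ be quasiconvex and let $s$ be any slope. Suppose that the initial solution on $F_s$ has $R\le U\le3R$ and $|v|\le kR$. If a solution with error at most $R$ is $k$-reachable, then the trap contains a descent with at least $W/(k\delta)$ steps.*

*Proof.* Consider the descent leading to that solution. Its first point has $0\le p,q\le4R$, so all its levels are at most $g(4R\mathbf 1)$. If a point of the descent has $p,q\ge-17R$, then (S) gives $p,q\le5R$. Since $U\ge-2R$, (4) then gives $p,q\ge-16R$. The next point differs by at most $k\le R$ in each coordinate. By induction, all points have $p,q\in[-16R,5R]$, and hence $|v|\le21kR$.

The height starts above $h-2W$ and ends at most at $-R<h-5W$. Take the stretch that ends at the first point with $U\le h-5W$ and begins just after the last earlier point with $U>h-2W$. Since $k\delta\le W$, this stretch has at least $2W/(k\delta)$ steps, and on it
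$$h-6W\le U\le h-2W .$$

Consider a step of the stretch from a point $\xi$ with $G(\xi)>\ell^+$ to a point $\xi'$, with columns $v$ and $v'$. We claim that $|v'|<|v|$. By Lemma 5(i), $\xi$ has $\max\{p,q\}\ge h$. So $|v|\ge2kW>K$, and $v'$ has the same sign as $v$.

Suppose $|v'|>|v|$. The point $o=(h-W,h-W)$ lies in column $0$ and has level at most $\ell^+$. The convex combination
$$\zeta=\frac v{v'}\,\xi'+\Big(1-\frac v{v'}\Big)o$$
lies in column $v$, and $G(\zeta)\le G(\xi)$ by quasiconvexity. However, $1-v/v'\ge1/(21kR)$ and $U(o)-U(\xi')\ge W$. By (3),
$$U(\zeta)\ge U(\xi)-k\delta+\frac W{21kR}>U(\xi).$$
This contradicts Lemma 5(iii) and proves the claim.

The steps starting above level $\ell^+$ form an initial part of the stretch. By the claim, there are at most $21kR<W/(k\delta)$ of them, so at least $W/(k\delta)$ steps remain. The remaining points have level at most $\ell^+$, and so $p,q\le h+W$ by Lemma 5(ii). Since $U\ge h-6W$, (4) gives $p,q\ge h-20W$. These points lie in the trap. □

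Lemmas 4–7 yield the main result.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$, all $m\ge2$ with $\ln m\le n^{1/5}$, and all $1\le k\le n^{1/100}$. For every monotone quasiconvex $g$, there is a linear MaOP on which, with probability at least $1-m^{-6k}$, every $k$-reachable solution of the central subproblem has error at least*
$$c\,k^{-18}\sqrt{n\ln m}.$$

*Proof.* With $c=10^{-18}/150$, the stated bound equals $\varepsilon$. If (S) fails, apply Lemma 4 and note that $e^{-n/18}\le m^{-6k}$.

Otherwise, take $F_s$ with the slope of Lemma 6. If the initial solution satisfies the hypothesis of Lemma 7, these two lemmas show that every $k$-reachable solution has error greater than $R\ge\varepsilon$.

The condition $R\le U\le3R$ means $|\alpha-\nu/2|\le\nu/8$, and it fails with probability at most $2e^{-\nu/32}$. The variable $v/k=\alpha-\beta/k$ has mean zero, and the squared ranges of its terms sum to $\nu+\nu/k\le n/k$. So $|v|>kR$ has probability at most $2e^{-2kR^2/n}=2m^{-8k}$. For large $n$, the two probabilities sum to at most $m^{-6k}$. □

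**Corollary 1.** *Let $T=1$, $\ln m\le n^{1/5}$, and let $g$ be monotone and quasiconvex. Each of the following statements holds for the central subproblem of Algorithm 1 on some linear MaOP.*

*(a) With one-bit mutation, with probability at least $1-m^{-6}$, all solutions it ever evaluates have error $\Omega(\sqrt{n\ln m})$.*

*(b) With SBM, with probability $1-O(n^{-4})$, all solutions it evaluates in the first $n^{(\ln\ln n)/2}$ generations have error $\Omega(\sqrt{n\ln m}/\ln^{18}n)$.*

*(c) With SBM and any given constant $\gamma>0$, with probability $1-o(1)$, it needs $\exp(n^{\Omega(1)})$ generations to evaluate a solution with error at most $n^{1/2-\gamma}$.*

*Proof.* For large $n$ we have $k\le\varepsilon/2$. In the event of Theorem 3, every offspring therefore has error at least $\varepsilon/2$ until some mutation flips more than $k$ bits. For (a), take $k=1$.

With SBM, such a mutation occurs within $t$ generations with probability at most $t/(k+1)!$. For (b), take $k=\lceil\ln n\rceil$, so that $(k+1)!\ge n^{\ln\ln n-1}$ and $m^{-6k}\le n^{-4}$. For (c), take $k=\lfloor n^{\min\{\gamma/19,\,1/100\}}\rfloor$ and $t=\lfloor e^k\rfloor$. □

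For one-bit mutation and strongly monotone $g$, quasiconvexity was needed only to steer the search into the trap. Without it, the search may still start there.

**Theorem 4.** *Let $n$ be sufficiently large and $\ln m\le n^{1/5}$. For every strongly monotone $g$, there is a linear MaOP on which, with probability $\Omega(1/\sqrt{\ln m})$, every $1$-reachable solution of the central subproblem has error at least $c\sqrt{n\ln m}$. In particular, with $T=1$ and one-bit mutation, the expected time until this subproblem holds a solution with smaller error is infinite.*

*Proof.* Let $k=1$. If (S) fails, apply Lemma 4. Otherwise, take the slope of Lemma 6. Modify $F_s$ by adding a multiple of $\delta$ to $U$ in Eq. (5), so that $\alpha=\nu/2$ gives a height within $\delta$ of $h-2W$. The result is a linear MaOP with $\mathrm{OPT}\le h-4R$.

Initially, $v+\nu$ is binomially distributed with parameters $2\nu$ and $1/2$. Since $1\le W\le\sqrt\nu$, Stirling's formula gives
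$$\Pr(|v|\le W)=\Omega(W/\sqrt n)=\Omega(1/\sqrt{\ln m}).$$
Since $W/\delta=\Omega(n^{4/5})$, Hoeffding's inequality gives $h-3W\le U\le h-W$ except with probability $\exp(-\Omega(n^{3/5}))$. If both events hold, the initial point has $p,q\in[h-4W,h)$. By Lemma 5(i), it lies in the trap.

Suppose that a solution with error at most $R$ is then $1$-reachable. Its height is at most $h-3R<h-5W$. Follow the descent leading to it up to the first point with $U\le h-5W$. This takes at least $2W/\delta$ steps, and all points on the way have $U\ge h-6W$ and level at most $\ell^+$. A step changes $p$ and $q$ by at most $1$. So Lemma 5(ii) and (4) show inductively that all these points lie in the trap, contradicting Lemma 6. □

For small $m$, the barrier comes from the search method and not from the difficulty of the problems. The coefficients of a linear MaOP can be read off from $n+1$ evaluations. An optimal vertex of the linear relaxation of a Tchebycheff subproblem has fewer than $m$ fractional bits, and rounding them gives error at most $m/2$.

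## 4 Conclusions

We have determined the best worst-case accuracy that a fixed monotone quasiconvex scalarizing function can give a subproblem of a basic MOEA/D on linear MaOPs. With neighbor size one, one-bit mutation and $\ln m\le n^{1/5}$, it is $\Theta(\sqrt{n\ln m})$. STCH attains it in $O(n\log n)$ expected generations with the parameter in Eq. (1). For even $m$, WS, TCH and PBI have worst-case error $\Omega(n)$, and no choice of penalty avoids this.

The lower bounds are asymptotic and concern the solutions that a subproblem finds by itself. They do not cover solutions that other subproblems put into the archive, neighbor sizes above one, or scalarizing functions and reference points adapted to the problem. It remains open how far these mechanisms can go below $\sqrt{n\ln m}$ when there are many objectives.
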